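\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}

\begin{document}
\title{\bf Capacity and Delay of First-Come-First-Serve Signal-Free Intersections with Connected Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a signal-free intersection with finitely many traffic classes, at which conflicting vehicles cross on a first-come-first-serve basis. Arrivals are Poisson with rate $\lambda$, vehicles are independent and identically distributed, and the conflict graph is connected. Headways are bounded, and for at least one class the same-class headway is bounded away from zero. Let $\gamma$ and $\sigma^2$ be the asymptotic mean and variance, per vehicle, of the time needed to discharge a standing queue. The intersection is stable exactly when $\rho=\lambda\gamma<1$. We prove that the stationary delay of every class is then within an explicit, load-independent Wasserstein distance of an exponential law. We also prove that its mean differs from the Pollaczek--Khinchine expression $\lambda(\gamma^2+\sigma^2)/(2(1-\rho))$ by an error that stays bounded up to capacity. For a four-leg intersection with through traffic, one same-lane headway and one switch-over headway, we obtain $\gamma$ and $\sigma^2$ in closed form.
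\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can share an intersection without a traffic light, because a road-side unit can give each of them an entry time. The simplest rule for choosing these times is first-come-first-serve (FCFS). An engineer who considers this rule needs to know how much demand it can carry and how long vehicles will wait.

Dai and Jin \cite{dai} addressed both questions for two conflicting directions, with same-direction headway $\theta_1$, switch-over headway $\theta_2\ge\theta_1$ and random crossing time $S>\theta_2$. They proved stability, together with a bound on the average delay $\bar D$, under the following condition:
\begin{equation}\label{eq:dj}
\rho':=\max\{\lambda_1,\lambda_2\}(\theta_2-\theta_1)+\lambda(\theta_1+\E S-s_{\min})<1
\quad\Longrightarrow\quad
\bar D\le\frac{\lambda\,\E S^2}{2(1-\rho')}.
\end{equation}
Here $\lambda=\lambda_1+\lambda_2$ and $s_{\min}$ is the least crossing time. In this paper, we allow any connected conflict graph, give the exact stability condition, and determine the delay up to an additive error that does not grow with the load. The difficulty is that some movements can now cross together. A vehicle may be held back by one that arrived many places earlier, so the delays no longer obey a single-server recursion.

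The two-direction case is well understood. It is a queue with orientation times, or more generally with semi-Markov services, for which transform solutions go back to Gaver \cite{gaver} and Neuts \cite{neuts}. Cheng, Tang, Yang and Jin \cite{cheng} found the FCFS capacity of a two-direction intersection and bounded the mean workload on both sides. The gap between their bounds diverges at capacity, and they name multiple origin--destination pairs as future work. Liu and Kochenderfer \cite{liu} formulated FCFS on a general conflict graph and analyzed the delay for two lanes. Polling models \cite{miculescu,timmerman} treat rules that reorder vehicles.

Our model is linear in the max-plus sense, so several general results bear on it. The saturation rule of Baccelli and Foss \cite{bf} identifies the stability threshold, leaving aside the boundary case. Baccelli and Schmidt \cite{bs} expand mean waiting times in powers of $\lambda$ around light traffic. Lelarge \cite{lelarge} identifies the logarithmic decay rate of the tail, which is the exponent $\eta$ below. The saturated intersection is a random heap of pieces; growth rates and a central limit theorem for heaps with unit heights are given in \cite{kmm,braun}. These results do not locate the mean delay to within a bounded error near capacity. For the single-server queue, such estimates follow from Kingman's two-sided exponential bounds \cite{kingman}.

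We work with the time needed to discharge a given string of vehicles. This time is additive under concatenation, up to a defect that we control. Two first-passage inequalities then enclose the delay distribution, and an expansion over dyadic time scales turns the enclosure into a Pollaczek--Khinchine formula.

We make three contributions, all under assumptions (A1)--(A3) below. First, we bound the distance between the delay of each class and an exponential law by an explicit constant, at every stable load. Second, we prove a Pollaczek--Khinchine formula whose additive error is bounded uniformly in the load, and polynomially in the parameters of the intersection. Third, we compute the quantities in these results for a four-leg intersection with through traffic and arbitrary lane flows. To our knowledge these results are new. We claim no novelty for the stability threshold or for the exponent $\eta$.

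Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:ex} treats the four-leg intersection and returns to \eqref{eq:dj}. Section \ref{sec:end} lists what remains open.

\section{Modeling and formulation}\label{sec:model}

There are $K$ classes of vehicles, such as lanes or turning movements. We write $i\sim j$ if classes $i$ and $j$ conflict; this relation is symmetric. Vehicle $n$ arrives at time $a_n$. It carries a mark consisting of its class $y_n$ and, for each $j\sim y_n$, the headway $H_n(j)$ that a later class-$j$ vehicle must leave behind it. We assume the following.
\begin{itemize}
\item[(A1)] Arrivals are Poisson with rate $\lambda>0$. Marks are independent and identically distributed (IID) and independent of the arrival times. Class $i$ has probability $p_i>0$.
\item[(A2)] The conflict graph is connected, and $i\sim i$ for all $i$.
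\item[(A3)] All headways lie in $[0,\theta]$. There are a class $i_*$ and a number $\theta_*>0$ such that $H_n(i_*)\ge\theta_*$ whenever $y_n=i_*$.
\end{itemize}
Random headways can represent different vehicle types. A disconnected graph describes independent intersections, which can be studied separately.

Under FCFS, vehicle $n$ enters the crossing zone at time
\begin{equation}\label{eq:fcfs}
e_n=\max\Big\{a_n,\ \max_{m<n,\ y_m\sim y_n}\big(e_m+H_m(y_n)\big)\Big\},
\end{equation}
and its delay is $e_n-a_n$. If \emph{all} vehicles must enter in order of arrival, we take the complete graph and give compatible classes zero headway. The model of \cite{dai} is the case of two conflicting classes with headways $\theta_1$ and $\theta_2$. Its crossing times do not affect the entry times.

Let $X_j(t)$ be the delay that a class-$j$ vehicle would suffer if it arrived at time $t$. Between arrivals, each $X_j$ decreases at unit rate until it reaches zero. When a class-$i$ vehicle with headways $H$ arrives,
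\[
X_j(t)=\max\{X_j(t_-),\,X_i(t_-)+H(j)\}\qquad\text{for } j\sim i,
\]
and the other coordinates do not change. Thus $X$ is a piecewise-deterministic Markov process on $\mathbb R_{\ge0}^K$.

A \emph{word} is a finite sequence of marks. A \emph{chain} in a word is a nonempty subsequence in which consecutive vehicles conflict. Its \emph{weight} is the sum of the headways between consecutive members. Define the \emph{discharge time} by
\[
T(\bw)=\theta+\text{the largest weight of a chain in }\bw,\qquad T(\emptyset)=0 .
\]
If the vehicles of $\bw$ are all waiting at time $0$, the latest entry occurs at time $T(\bw)-\theta$. We write $T_n$ for the discharge time of $n$ IID vehicles.

Call a word \emph{linking} if, for all classes $i,j$, it has a possibly empty subsequence of classes $k_1,\dots,k_r$ with $i\sim k_1\sim\dots\sim k_r\sim j$. The reverse of a linking word is linking. Let $N$ be the length of the shortest linking prefix of an IID sequence, and let $k_0$ be the least length of a linking word. Put
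\begin{equation}\label{eq:b}
\nu=\E N,\qquad b=(\nu+2)\theta,\qquad L=(k_0+1)\frac{\theta}{\theta_*}\log\frac{e}{\min_ip_i}.
\end{equation}
These quantities do not depend on $\lambda$. For the complete graph, $k_0=\nu=0$ and $b=2\theta$. In general, listing the vertices of a spanning tree towards the root and then away from it gives a linking word. Hence $k_0\le2K$ and $\nu\le2\sum_i1/p_i$.

\section{Throughput and delay}\label{sec:main}

Since arrivals are Poisson, the average delay of class $j$ is $\limsup_{t\to\infty}t^{-1}\int_0^t\E X_j(u)\,du$. As in \cite{dai}, we call the intersection \emph{stable} if the average delays have a finite bound that holds for every initial state. Define
\begin{equation}\label{eq:limits}
\gamma=\lim_{n\to\infty}\frac{\E T_n}{n},\qquad
\sigma^2=\lim_{n\to\infty}\frac{\Var T_n}{n},\qquad
\varphi(s)=\lim_{n\to\infty}\frac{\log\E e^{sT_n}}{n}\quad(s\ge0).
\end{equation}

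\begin{Theorem}\label{thm:main}
Assume (A1)--(A3). The limits \eqref{eq:limits} exist, and the following statements hold with $\rho=\lambda\gamma$.

(i) The intersection is stable if and only if $\rho<1$. In that case $X_j(t)$ converges in distribution and in mean value, from every initial state, to a stationary delay $W_j$ with mean $D_j$.

(ii) If $\rho<1$, the equation $\lambda(e^{\varphi(\eta)}-1)=\eta$ has a unique positive root, and for every class $j$,
\begin{equation}\label{eq:W1}
\int_0^\infty\big|\P(W_j>x)-e^{-\eta x}\big|\,dx\le b,\qquad\text{so that}\qquad|D_j-1/\eta|\le b .
\end{equation}
For the complete graph, moreover, $e^{-\eta(x+2\theta)}\le\P(W_j>x)\le e^{-\eta(x-\theta)}$ for all $x\ge0$.

(iii) There is an absolute constant $c$ such that, if $\rho<1$, then for every class $j$,
\begin{equation}\label{eq:PK}
\left|D_j-\frac{\lambda(\gamma^2+\sigma^2)}{2(1-\rho)}\right|\le c\,b\,\min\{1,\lambda b\}\,\min\Big\{L,\ \log\frac{e}{1-\rho}\Big\}.
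\end{equation}
\end{Theorem}

The error in \eqref{eq:PK} is at most $cbL$ at every stable load. Near capacity, two numbers therefore determine the mean delay of every class with relative error $O(1-\rho)$. If all vehicles enter in order of arrival, the error is also at most $2c\,\theta\log(e/(1-\rho))$, whatever the number of classes and the distribution of demand. Lemma \ref{lem:limits} shows how to approximate $\gamma$, $\sigma$ and $\varphi$ from a standing queue of finite length.

The proof has three stages. Lemmas \ref{lem:words} and \ref{lem:limits} show that $T$ is almost additive. Parts (i) and (ii) then follow by looking backward in time, where tail probabilities satisfy a submultiplicative and a supermultiplicative inequality. Part (iii) requires a second-order expansion of the equation for $\eta$, given in Lemma \ref{lem:taylor}.

Several devices are borrowed. The backward construction is that of Loynes \cite{loynes}. Words that erase the past are standard in max-plus systems \cite{mairesse,braun}. Dyadic splitting of almost additive functionals is used for variances and central limit theorems by Mathieu and Sisto \cite{ms}. Step 1 of Lemma \ref{lem:taylor} adapts the Ottaviani and Hoffmann-J{\o}rgensen inequalities.

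From now on, $c$ denotes an absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute. We write $\sd$ for standard deviation and $\|\cdot\|_k$ for the $L^k$ norm.

\subsection{Discharge times}

The \emph{defect} of two words is $\delta(\bu,\bv)=T(\bu)+T(\bv)-T(\bu\bv)$.

\begin{Lemma}\label{lem:words}
(a) We have $T(\bw)\le\theta|\bw|$ and $\max\{T(\bu),T(\bv)\}\le T(\bu\bv)\le T(\bu)+T(\bv)$.

(b) If $\ell$ is linking, then $T(\bu\ell\bv)\ge T(\bu)+T(\bv)-\theta$.

(c) If $\bv$ is any prefix of an IID sequence whose shortest linking prefix has length $N$, then $0\le\delta(\bu,\bv)\le\Delta:=(N+1)\theta$ for all $\bu$. Moreover, $\E e^{\Delta/(cb)}\le2$.

(d) There is a sequence of classes $\omega$ such that $\delta(\bu_1\bu_2,\bv_1\bv_2)=\delta(\bu_2,\bv_1)$ whenever $\omega$ occurs consecutively in both $\bu_2$ and $\bv_1$. The expected time until $\omega$ occurs in the arrival stream is at most $e^{4L}/\lambda$.
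\end{Lemma}

\noindent\emph{Proof.}
(a) A chain has at most $|\bw|-1$ links, and cutting it between $\bu$ and $\bv$ removes at most one.

(b) Join heaviest chains of $\bu$ and $\bv$ through $\ell$. The new links have nonnegative weight. If $\bu$ or $\bv$ is empty, use (a).

(c) If $|\bv|\le N$, then $\delta\le T(\bv)\le N\theta$. Otherwise $\bv=\ell\bv'$ with $\ell$ linking and $|\ell|=N$. Then $T(\bv)\le N\theta+T(\bv')$, and (b) gives the bound. By Markov's inequality, disjoint blocks of $\lfloor2\nu\rfloor+1$ vehicles are independently linking with probability at least $1/2$. This gives the exponential moment.

(d) Let $\ell$ be a linking sequence of length $k_0$, and let $m$ be the least integer with $(m-1)\theta_*>(2k_0+1)\theta$. Let $\omega$ consist of $\ell$, a block of $m$ vehicles of class $i_*$, and $\ell$ again. Consider a chain in $\bu\omega\bv$ that avoids the block. Keeping only its parts in $\bu$ and $\bv$ loses weight at most $(2k_0+1)\theta$. Reconnecting these parts through the two copies of $\ell$ and the whole block gains at least $(m-1)\theta_*$. So every heaviest chain meets the block.

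Inserting the earlier vehicles of the block into such a chain does not reduce its weight, because the incoming headway depends on the follower only through its class. Hence some heaviest chain passes through the first vehicle of the block. It follows that $T(\bu\omega\bv)$ is a function of $\bu\omega$ plus a function of $\omega\bv$. Thus $T(\bu_1\bu_2\bv)-T(\bu_1\bu_2)$ does not depend on $\bu_1$, and $T(\bu\bv_1\bv_2)-T(\bv_1\bv_2)$ does not depend on $\bv_2$. This proves the identity for $\delta$.

Finally, $|\omega|\le4(k_0+1)\theta/\theta_*$. Testing disjoint blocks shows that the expected number of vehicles until $\omega$ occurs is at most $|\omega|(\min_ip_i)^{-|\omega|}\le e^{4L}$. \hfill$\square$

\medskip
Let $T(t)$ be the discharge time of the vehicles arriving in $(0,t]$, and put
\[
\Lambda(s)=\lambda(e^{\varphi(s)}-1),\qquad V=\lambda(\gamma^2+\sigma^2).
\]

\begin{Lemma}\label{lem:limits}
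The limits \eqref{eq:limits} exist, and $0<\gamma\le\theta$. For $n\ge0$ and $s,t>0$,
\begin{gather}
0\le\E T_n-n\gamma\le b,\quad0\le\log\E e^{sT_n}-n\varphi(s)\le bs,\quad|\sd T_n-\sigma\sqrt n|\le cb,\label{eq:disc}\\
0\le\E T(t)-\rho t\le b,\quad0\le\log\E e^{sT(t)}-t\Lambda(s)\le bs,\quad|\sd T(t)-\sqrt{Vt}|\le cb.\label{eq:cont}
\end{gather}
On $(0,\infty)$, the ratio $\Lambda(s)/s$ increases continuously and strictly from $\rho$ to $\infty$. Also $V\le c\lambda b^2$, and $V\le cb$ if $\rho<1$.
\end{Lemma}

\noindent\emph{Proof.}
Subadditivity gives the existence of $\gamma$ and $\varphi$, the two lower bounds in \eqref{eq:disc}, and $\gamma\le\theta$, $\varphi(s)\le s\theta$. The chain of all class-$i_*$ vehicles gives $\gamma\ge p_{i_*}\theta_*>0$.

For the upper bounds, fix $n\ge1$. Cut the IID sequence alternately into a block of $n$ vehicles and a shortest linking word. The blocks $\bw_1,\bw_2,\dots$ are IID and independent of the linking words. For $\epsilon>0$, the first $k$ pairs fit into $\lceil k(n+\nu+\epsilon)\rceil$ vehicles with probability tending to one. On this event, which is independent of the blocks, those vehicles have discharge time at least $\sum_{i\le k}(T(\bw_i)-\theta)$ by Lemma \ref{lem:words}(b). Letting $k\to\infty$ and $\epsilon\to0$ yields
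\[
(n+\nu)\gamma\ge\E T_n-\theta,\qquad(n+\nu)\varphi(s)\ge\log\E e^{sT_n}-s\theta .
\]
The first two estimates in \eqref{eq:disc} follow. Averaging over the Poisson number of arrivals gives the first two in \eqref{eq:cont}.

Write $a(n)=\sd T_n$. Lemma \ref{lem:words}(c) gives $|a(m+n)-\sqrt{a(m)^2+a(n)^2}|\le cb$. Taking $m=n$ and summing a geometric series, we see that $a(2^kn)/\sqrt{2^kn}$ converges, and that its limit is within $cb/\sqrt n$ of $a(n)/\sqrt n$. Let $\sigma$ be the limit for $n=1$. Splitting a general $n$ according to its binary expansion gives $|a(n)-\sigma\sqrt n|\le cb(1+\log n)$. So $a(n)/\sqrt n\to\sigma$, all the dyadic limits equal $\sigma$, and \eqref{eq:disc} is proved. Conditioning on the number of arrivals now gives $\Var T(t)/t\to\lambda\sigma^2+\lambda\gamma^2=V$. The same doubling argument in $t$ completes \eqref{eq:cont}.

The function $\varphi$ is finite and convex, $\varphi(0)=0$, and $\gamma s\le\varphi(s)\le n^{-1}\log\E e^{sT_n}$ for every $n$. Hence $\varphi(s)/s$ is continuous and nondecreasing, and tends to $\gamma$ as $s\downarrow0$. The claim about $\Lambda(s)/s$ follows, because $(e^x-1)/x$ increases strictly from $1$ to $\infty$.

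Taking $n=1$ in \eqref{eq:disc} gives $\sigma\le cb$, so $V\le c\lambda b^2$. If $\rho<1$, then $\E T(b)\le2b$, and so $\P(T(b)>4b)\le1/2$. Stopping $T(t)$ when it first exceeds $x\ge0$ and using subadditivity gives $\P(T(b)>x+5b)\le\frac12\P(T(b)>x)$. Therefore $\sd T(b)\le cb$, and \eqref{eq:cont} with $t=b$ gives $V\le cb$. \hfill$\square$

\subsection{Proof of parts (i) and (ii)}

Extend the arrivals to negative times. Let $T^-(u)$ be the discharge time of the vehicles arriving in $[-u,0)$; it has the law of $T(u)$. Append a virtual class-$j$ vehicle at time $0$, and let $T^-_j(u)$ be the largest weight of a chain ending at it. The chain consisting of the virtual vehicle alone has weight zero. Define
\[
W_j=\sup_{u\ge0}\,(T_j^-(u)-u),\qquad U=\sup_{u\ge0}\,(T^-(u)-u).
\]
Unrolling \eqref{eq:fcfs} shows that, from the empty state, $X_j(t)$ has the law of the first supremum restricted to $u\le t$. From an initial state $x$, it is the maximum of this variable and a term that is at most $(\max_ix_i+T(t)-t)^+$.

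Let $N^-$ be the length of the shortest linking suffix of the arrivals before time $0$; it has the law of $N$. A heaviest chain among any group of older vehicles can be joined to the virtual vehicle through this suffix. Removing the suffix lowers $T^-(u)$ by at most $N^-\theta$. Hence, for all $u$ and $j$,
\begin{equation}\label{eq:spread}
T^-(u)-(N^-+1)\theta\le T^-_j(u)\le T^-(u),\qquad U-(N^-+1)\theta\le W_j\le U .
\end{equation}

Suppose $\rho\ge1$, and let $\Pi_t$ be the number of arrivals in $(0,t]$. By \eqref{eq:spread}, \eqref{eq:disc} and Jensen's inequality,
\[
\E X_j(t)\ge\E(T(t)-t)^+-b\ge\E(\gamma\Pi_t-t)^+-b .
\]
The right side tends to infinity by the central limit theorem, so the intersection is unstable.

Suppose now that $\rho<1$. By Lemma \ref{lem:limits}, $\eta$ exists and is unique, and $\Lambda(s)-s$ has the sign of $s-\eta$ for $s>0$. For $0<s<\eta$, \eqref{eq:cont} gives
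\begin{equation}\label{eq:chernoff}
\P(U>x)\le\sum_{n\ge0}\P\big(T((n+1)\theta)>x+n\theta\big)\le C_se^{-sx},
\end{equation}
where $C_s<\infty$ does not depend on $x$. It also gives $\E(\max_ix_i+T(t)-t)^+\to0$. Monotone convergence now proves (i).

For (ii), let $Q(x)=\P(U>x)$ and $q(x)=\min_j\P(W_j>x)$. We claim that, for $x,x'\ge0$,
\begin{equation}\label{eq:mult}
Q(x+\theta+x')\le Q(x)Q(x'),\qquad q(x+x')\ge q(x)q(x').
\end{equation}
For the first inequality, stop at the first $u$ with $T^-(u)-u>x$. The overshoot is at most $\theta$. By subadditivity and the strong Markov property, on the event that we stop, $U\le x+\theta+U'$, where $U'$ is an independent copy of $U$.

For the second, stop at the first $u$ with $T_j^-(u)-u>x$. At that moment $T_j^-$ jumps, so a heaviest chain starts with the vehicle that arrived at time $-u$. Let $k$ be its class. Any chain of older vehicles that ends at this vehicle can be placed in front. Hence $W_j>x+W_k'$, where $(W'_1,\dots,W'_K)$ is an independent copy of $(W_1,\dots,W_K)$. This proves \eqref{eq:mult}.

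By \eqref{eq:mult} and \eqref{eq:chernoff}, $q(x)^n\le q(nx)\le C_se^{-snx}$. Letting $n\to\infty$ and then $s\uparrow\eta$ gives $q(x)\le e^{-\eta x}$.

Next suppose that $Q(x)<e^{-\eta(x+\theta)}$ for some $x\ge0$. Since $Q(n(x+\theta)-\theta)\le Q(x)^n$, we would have $\E e^{sU}<\infty$ for some $s>\eta$. This is impossible, because $\E e^{sU}\ge\E e^{s(T(t)-t)}\ge e^{t(\Lambda(s)-s)}\to\infty$. We have shown that
\begin{equation}\label{eq:sandwich}
\P(\min_kW_k>x)\le e^{-\eta x}\le\P(U+\theta>x)\qquad(x\ge0).
\end{equation}
The probability $\P(W_j>x)$ lies between the same two bounds. Integrating their difference and using \eqref{eq:spread},
\begin{equation}\label{eq:gap}
\int_0^\infty\big|\P(W_j>x)-e^{-\eta x}\big|\,dx\le\theta+\E(U-\min_kW_k)\le b .
\end{equation}
For the complete graph $N^-=0$, so $U-\theta\le\min_kW_k\le W_j\le U$. The tail bounds then follow from \eqref{eq:sandwich}. \hfill$\square$

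\subsection{Proof of part (iii)}

The word $\omega$ of Lemma \ref{lem:words}(d) may take an exponentially long time to appear. The next lemma pays only for the logarithm of that time, because each dyadic scale contributes an error of at most the same order.

\begin{Lemma}\label{lem:taylor}
There is an absolute constant $\epsilon_0\in(0,1/e]$ such that, for $0<s\le\epsilon_0/b$,
\[
\big|\Lambda(s)-\rho s-\tfrac12Vs^2\big|\le c\,bVs^3\min\{L,\ \log(1/(bs))\}.
\]
\end{Lemma}

\noindent\emph{Proof.}
Put $t_0=b^2/V$, $Z(t)=T(t)-\rho t$ and $M_t=\sup_{u\le t}|Z(u)|$.

\emph{Step 1: exponential moments.} We show that
\begin{equation}\label{eq:psi1}
\E\exp\big(M_t/(c\sqrt{Vt})\big)\le2\qquad(t\ge t_0).
\end{equation}
By \eqref{eq:cont}, $\|Z(u)\|_2\le c\sqrt{Vt}$ for $u\le t$. We can therefore choose $a=c\sqrt{Vt}\ge\theta$ such that $\P(|Z(u)|+\Delta\ge a)\le1/8$ for all $u\le t$. At a finite stopping time $\tau$, Lemma \ref{lem:words}(c) gives
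\[
|Z(\tau+u)-Z(\tau)|\le|Z'(u)|+\Delta',
\]
where $(Z',\Delta')$ is a copy of $(Z,\Delta)$ independent of the past.

Stopping when $|Z|$ first exceeds $2a$ yields $\frac78\P(M_t>2a)\le\P(|Z(t)|\ge a)\le\frac18$. Hence $\P(M_t+\Delta>3a)\le\frac17+\frac18<\frac12$. Now stop when $|Z|$ first exceeds $x\ge0$. The overshoot is at most $\theta\le a$, so $\P(M_t\ge x+5a)\le\frac12\P(M_t\ge x)$. This proves \eqref{eq:psi1}.

\emph{Step 2: one doubling.} For $t\ge t_0$, let $f_t(z)=\E e^{zZ(t)}$ and $r=r_t=\epsilon/\sqrt{Vt}$, where $\epsilon\le1$ is a small absolute constant. Note that $br\le\epsilon$. By \eqref{eq:psi1} and Lemma \ref{lem:words}(c), we can choose $\epsilon$ so that $\|e^{rM_t}\|_4$ and $\|e^{r\Delta}\|_4$ are at most $2$, and so that $f_t$ and $f_{2t}$ are analytic and within $1/4$ of $1$ on a neighborhood of the disc $|z|\le r$. On that disc, $\psi_t=\log f_t$ and $\psi_{2t}=\log f_{2t}$ are analytic and bounded by $1$.

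Splitting $(0,2t]$ at $t$ gives $Z(2t)=Z_1+Z_2-\delta$. Here $Z_1,Z_2$ are independent copies of $Z(t)$, and $\delta$ is the defect of the two halves. Let $Y=e^{z(Z_1+Z_2)}$, so that $\E Y=f_t^2$. Expanding $e^{-z\delta}$ and using H\"older's inequality,
\[
f_{2t}-f_t^2=-z\,\E[\delta Y]+O(b^2r^2)=O(br)\qquad(|z|\le r).
\]
We divide by $f_t^2$ and take logarithms, reducing $\epsilon$ if necessary. This gives
\begin{equation}\label{eq:g}
g_t(z):=\psi_{2t}(z)-2\psi_t(z)+z\,\E\delta=-\frac{z\Cov(\delta,Y)}{f_t(z)^2}+O(b^2r^2),
\end{equation}
where $\Cov(\delta,Y)=\E[\delta Y]-\E\delta\,\E Y$.

Put $t_*=\max\{t_0,e^{4L}/\lambda\}$ and $\kappa_t=\min\{1,(t_*/t)^{1/8}\}$. We claim that $|\Cov(\delta,Y)|\le cb\kappa_t$. For $t\le t_*$ this is the Cauchy--Schwarz inequality. For $t>t_*$, let $h=\sqrt{t_*t}$, so that $t_0\le h<t$. Let $\tilde\delta$ be the defect of the words arriving in $(t-h,t]$ and $(t,t+h]$. Define $\tilde Z_1,\tilde Z_2,\tilde Y$ like $Z_1,Z_2,Y$, but from the intervals $(0,t-h]$ and $(t+h,2t]$. Then $\tilde\delta$ and $\tilde Y$ are independent.

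By Lemma \ref{lem:words}(d) and Markov's inequality, $\P(\delta\ne\tilde\delta)\le2t_*/h$. Both defects have $L^4$ norm at most $cb$, so
\[
\|\delta-\tilde\delta\|_2\le cb\,(t_*/h)^{1/4}=cb\,(t_*/t)^{1/8}.
\]
Each $Z_i-\tilde Z_i$ is a copy of $Z(h)$ minus a defect, so its $L^4$ norm is at most $c\sqrt{Vh}$. The inequality $|e^x-e^{x'}|\le|x-x'|(|e^x|+|e^{x'}|)$ then gives
\[
\|Y-\tilde Y\|_2\le cr\sqrt{Vh}\le c\,(t_*/t)^{1/4}.
\]
The claim follows from $\Cov(\delta,Y)=\Cov(\delta-\tilde\delta,Y)+\Cov(\tilde\delta,Y-\tilde Y)$. Since also $br\le\sqrt{t_0/t}\le\kappa_t$, we conclude from \eqref{eq:g} that
\begin{equation}\label{eq:gbound}
|g_t(z)|\le c\,b\,r_t\kappa_t\qquad(|z|\le r_t).
\end{equation}

\emph{Step 3: summing over scales.} Write $\mathcal Rg=g(s)-g(0)-g'(0)s-\frac12g''(0)s^2$. If $g$ is analytic with $|g|\le A$ on $|z|\le r$, and $s\le r/2$, then Cauchy's estimates give $|\mathcal Rg|\le2A(s/r)^3$.

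Take $\epsilon_0=\min\{\epsilon/2,1/e\}$, so that $s\le r_{t_0}/2$. Let $t_k=2^kt_0$, and let $n$ be the largest integer with $s\le r_{t_n}/2$. Then $\epsilon^2/8<Vt_ns^2\le\epsilon^2/4$ and $n\le c\log(1/(bs))$. The operator $\mathcal R$ annihilates linear functions, so telescoping and \eqref{eq:gbound} give
\[
\frac{|\mathcal R\psi_{t_n}|}{t_n}\le\frac{|\mathcal R\psi_{t_0}|}{t_0}+\sum_{k<n}\frac{|\mathcal Rg_{t_k}|}{2t_k}\le c\,bVs^3\Big(1+\sum_{k<n}\kappa_{t_k}\Big).
\]
The last sum is at most $n$, and also at most $c(1+\log(t_*/t_0))$. The latter is at most $cL$, because $V\le c\lambda b^2$ implies $t_*/t_0\le ce^{4L}$.

Finally, \eqref{eq:cont} at $t=t_n$ gives
\[
\psi_t(s)=t(\Lambda(s)-\rho s)+O(bs),\qquad\psi_t'(0)=O(b),\qquad\psi_t''(0)=Vt+O(b\sqrt{Vt}).
\]
Thus $\mathcal R\psi_t/t$ differs from $\Lambda(s)-\rho s-\frac12Vs^2$ by $O(bs/t+bs^2\sqrt{V/t})=O(bVs^3)$. \hfill$\square$

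\medskip
We can now prove \eqref{eq:PK}. Let $P=V/(2(1-\rho))$. By Lemma \ref{lem:taylor}, there is an absolute constant $\epsilon_1>0$ such that, for $0<s\le s_1:=\epsilon_1/b$,
\[
\frac{\Lambda(s)}s-\rho=\frac{Vs}2\,(1+\xi(s)),\qquad|\xi(s)|\le\min\Big\{\frac12,\ cbsL,\ cbs\log\frac1{bs}\Big\}.
\]
If $\eta>s_1$, then $1-\rho>\Lambda(s_1)/s_1-\rho\ge Vs_1/4$. In this case $P$ and $1/\eta$ are both at most $cb$.

If $\eta\le s_1$, then $\Lambda(\eta)=\eta$ gives $1/\eta=P(1+\xi(\eta))$. Hence $P\le2/\eta$, and
\[
|1/\eta-P|\le cb\min\{L,\log(1/(b\eta))\}.
\]
Moreover $1/(b\eta)\le3P/(2b)\le c/(1-\rho)$, because $V\le cb$.

In both cases, \eqref{eq:W1} gives \eqref{eq:PK} without the factor $\min\{1,\lambda b\}$. It remains to treat $\lambda b<1$, where $\rho\le\lambda\theta\le1/2$. By Lemma \ref{lem:words}(a), $U$ is at most the stationary workload of an M/D/1 queue with service time $\theta$. So $D_j\le\lambda\theta^2/(2(1-\lambda\theta))\le\lambda\theta^2$, while $P\le V\le c\lambda b^2$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

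\section{Example-based evaluation}\label{sec:ex}

\subsection{A four-leg intersection}

Consider two roads $g=1,2$, each with two opposing through lanes that do not conflict with each other. The headway is $\theta_1>0$ within a lane and $\theta=\theta_2\ge\theta_1$ between roads. The lanes of road $g$ have probabilities $p_{g1}$ and $p_{g2}$. Put
\begin{gather*}
q_g=p_{g1}+p_{g2},\qquad\bar q_g=1-q_g,\qquad\pi_g=4p_{g1}p_{g2},\qquad
\mu_g=\frac{q_g-\pi_g}{q_g\bar q_g\sqrt{1-\pi_g}},\\
v_g=\frac1{\bar q_g}+\frac{2(q_g^2-\pi_g)}{q_g\bar q_g^{\,2}}-\mu_g^2,\qquad
\chi_g=\frac{q_g\mu_g}{\bar q_g}-\frac{\pi_g}{q_g(1-\pi_g)^{3/2}}.
\end{gather*}
For $4\alpha\beta x<1$ and $2x\max\{\alpha,\beta\}<1+R$, where $R=\sqrt{1-4\alpha\beta x}$, let
\[
\Gamma(\alpha,\beta,x)=\frac1R\Big(1+\frac{2\alpha x}{1+R-2\alpha x}+\frac{2\beta x}{1+R-2\beta x}\Big).
\]

\begin{Theorem}\label{thm:four}
For this intersection, with $\zeta=\gamma-\theta_1/2$,
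\begin{align}
\gamma&=2q_1q_2(\theta_2-\theta_1)+\frac{\theta_1}2\Big(1+\sum_{g=1}^2\frac{q_g-\pi_g}{\sqrt{1-\pi_g}}\Big),\label{eq:gamma4}\\
\sigma^2&=q_1q_2\sum_{g=1}^2\Big(\frac{\zeta^2q_g}{\bar q_g^{\,2}}-\theta_1\zeta\chi_g+\frac{\theta_1^2v_g}4\Big).\label{eq:sigma4}
\end{align}
If $\lambda\gamma<1$, then $\eta$ is the unique $s>0$ for which both values of $\Gamma$ below are defined and
\begin{equation}\label{eq:eta4}
\prod_{g=1}^2\Big[\Gamma\Big(\frac{\lambda p_{g1}}{\lambda+s},\frac{\lambda p_{g2}}{\lambda+s},e^{s\theta_1}\Big)-1\Big]=e^{-2s(\theta_2-\theta_1)}.
\end{equation}
In \eqref{eq:W1}, $b$ can be replaced by $b'=2\theta_2-\theta_1+\frac{\theta_1}2\sum_gq_g(1/\bar q_g+\mu_g)$.
\end{Theorem}

\noindent\emph{Proof.}
Split a word into maximal runs of vehicles from one road. Within a run, a chain can use only one lane, and any two vehicles in consecutive runs conflict. Hence $T$ is the sum over runs of
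\[
B=\theta_2-\theta_1+\tfrac12\theta_1(J+|S|),
\]
where $J$ is the length of the run and $S$ is the difference of its two lane counts. Note that $(J+|S|)/2$ is the larger count.

We use the identity $\sum_{l\ge0}\binom{2l+k}{l}y^l=C^k/\sqrt{1-4y}$, where $C=2/(1+\sqrt{1-4y})$ satisfies $C=1+yC^2$. Grouping terms by the difference of the counts gives
\begin{align}
\sum_{k,l\ge0}\binom{k+l}k\alpha^k\beta^lx^{\max\{k,l\}}&=\Gamma(\alpha,\beta,x),\label{eq:gf1}\\
\sum_{k,l\ge0}\binom{k+l}k\alpha^k\beta^l\,|k-l|&=\frac{\alpha+\beta-4\alpha\beta}{(1-\alpha-\beta)^2\sqrt{1-4\alpha\beta}}.\label{eq:gf2}
\end{align}
For \eqref{eq:gf2}, take $y=\alpha\beta$. The sum equals $(1-4y)^{-1/2}[\alpha C/(1-\alpha C)^2+\beta C/(1-\beta C)^2]$, and $(1-\alpha C)(1-\beta C)=C(1-\alpha-\beta)$.

A run on road $g$ has geometric length, with $\E J=1/\bar q_g$ and $\Var J=q_g/\bar q_g^{\,2}$. Multiplying \eqref{eq:gf2} at $(\alpha,\beta)=(zp_{g1},zp_{g2})$ by $\bar q_g/q_g$ gives $\E[z^J|S|]$. Its value and derivative at $z=1$ yield $\E|S|=\mu_g$ and $\Cov(J,|S|)=\chi_g$. Also $\E[S^2\mid J]=J+J(J-1)(1-\pi_g/q_g^2)$, which gives $\Var|S|=v_g$.

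Cycles consisting of one run from each road are IID. Their lengths have geometric tails and mean $1/(q_1q_2)$, and the two runs in a cycle are independent. The renewal-reward formulas for the asymptotic mean and variance \cite{smith} give
\[
\gamma=q_1q_2\sum_g\E B_g,\qquad\sigma^2=q_1q_2\sum_g\Var(B_g-\gamma J_g).
\]
These are \eqref{eq:gamma4} and \eqref{eq:sigma4}.

Let $A_g=e^{s(\theta_2-\theta_1)}[\Gamma(zp_{g1},zp_{g2},e^{s\theta_1})-1]$. By \eqref{eq:gf1} and the decomposition into alternating runs,
\[
\sum_{n\ge0}z^n\,\E e^{sT_n}=\frac{(1+A_1)(1+A_2)}{1-A_1A_2}.
\]
Each $A_g$ increases continuously from $0$ to $\infty$ as $z$ increases to its radius of convergence. So the radius $e^{-\varphi(s)}$ of the series on the left is the unique $z>0$ with $A_1A_2=1$. The equation $\Lambda(s)=s$ says that $e^{-\varphi(s)}=\lambda/(\lambda+s)$, which is \eqref{eq:eta4}.

Finally, let $B^-$ be the value of $B$ for the last run before time $0$. The virtual vehicle conflicts, with headway $\theta_2$, either with that run or with the one before it. Hence $T_j^-(u)\ge T^-(u)-B^-$ for all $j$ and $u$. The last run is on road $g$ with probability $q_g$, so $\theta_2+\E B^-=b'$. Now use \eqref{eq:gap}. \hfill$\square$

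\medskip
For equal flows and $\theta_1=\theta_2=1$, \eqref{eq:gamma4} gives $(3+\sqrt3)/6$, which agrees after normalization with the known growth rate of a heap on the four-cycle \cite{braun}. For equal flows and the CAV headways of \cite{dai}, namely $\theta_1=1$\,s and $\theta_2=2$\,s, we get
\[
\gamma=1+\frac{\sqrt3}6,\qquad\gamma^2+\sigma^2=\frac{13+4\sqrt3}9,\qquad b'=4+\frac1{\sqrt3}.
\]
The capacity is about $0.776$ vehicles per second. Merging opposing lanes, so that a two-direction model applies, would give only $2/3$. At $\lambda=0.75$, the Pollaczek--Khinchine expression is about $24.8$\,s, and \eqref{eq:eta4} gives $1/\eta\approx25.4$\,s. The mean delay of every lane is within $4.6$\,s of $1/\eta$.

\subsection{Two directions}

For the model of \cite{dai}, a standard semi-Markov computation replaces the constant $c$ by an explicit one. We include it to compare with \eqref{eq:dj} at every load. Let $d=\theta_2-\theta_1$ and $x=|p_1-p_2|$. Only consecutive vehicles constrain each other, so $\gamma=\theta_1+2p_1p_2d$. Since $2p_1p_2\le\max\{p_1,p_2\}$, we have $\rho\le\rho'$. We claim that, for $\rho<1$,
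\begin{equation}\label{eq:two}
\left|\bar D-\frac{\lambda(\gamma^2+\sigma^2)}{2(1-\rho)}\right|\le\min\Big\{dx,\ \frac{\lambda d^2p_1p_2x}{1-\rho}\Big\},\qquad\bar D\le\frac{\lambda\theta_2^2}{2(1-\rho)}.
\end{equation}
As $S>\theta_2$, the last bound is strictly smaller than \eqref{eq:dj} whenever \eqref{eq:dj} applies.

To prove the claim, consider two consecutive vehicles in stationarity, with classes $y,y'$ and delays $W,W'$. Then $W'-I=W+H-A$ and $W'I=0$, where $H$ is their headway, $A$ is their interarrival time and $I=(A-W-H)^+$. Second moments are finite by \eqref{eq:chernoff}. We have $\E I=(1-\rho)/\lambda$, and $\E I^2=2\E I/\lambda$ because $A$ is exponential.

Let $m(y)=\E[H\mid y]-\gamma$. Then $m(1)=dp_2(p_2-p_1)$ and $m(2)=dp_1(p_1-p_2)$, so $\E m=0$ and $\E m^2=d^2p_1p_2x^2$. Successive headways are $1$-dependent with covariance $\E m^2$, so $\gamma^2+\sigma^2=\E H^2+2\E m^2$.

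Squaring the recursion gives $\bar D\,\E I=\frac12\E H^2+\E[Wm(y)]$. Multiplying it by $m(y')$ gives $\E[Wm(y)]=\E m^2+\E[Im(y')]$. The difference in \eqref{eq:two} is therefore $\E[Im(y')]/\E I$. Its absolute value is at most $\max|m|\le dx$. Changing $y'$ changes $I$ by at most $d$, so also $|\E[Im(y')]|\le d^2p_1p_2x$. The last bound in \eqref{eq:two} follows from $\E H^2\le\theta_2^2-d^2/2$ and $2p_1p_2(x^2+x)=\frac12x(1-x)(1+x)^2\le\frac12$.

\section{Concluding remarks}\label{sec:end}

Under (A1)--(A3), an FCFS intersection with any connected conflict graph has the delay of a single-server queue, up to an additive error that is bounded over the whole stability region. The parameters of that queue come from the discharge of standing traffic, and they are explicit for the four-leg intersection of Section \ref{sec:ex}.

Several points remain open. The constants in part (ii) of Theorem \ref{thm:main} are explicit, but we have not evaluated the absolute constant in part (iii). We do not prove that the last factor in \eqref{eq:PK} is needed. For a general graph we give convergent approximations of $\gamma$ and $\sigma^2$ rather than closed forms. Our results concern the queuing model and have not been tested against microscopic simulation. Correlated arrivals and rules that reorder conflicting vehicles are natural next steps.

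\end{document}
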